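\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\law}{\stackrel{\mathcal{L}}{=}}
\newcommand{\As}[1]{$\mathbf{A_{#1}}$}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{Identification beyond the Nyquist frequency in discretely-observed Stochastic Differential Equations with fractional-type noise}}
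\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contractive stochastic differential equation, driven by a Gaussian noise of unknown law, is observed through an unknown change of coordinates at a fixed and arbitrarily large time step. The covariance of the noise has a power-law tail, like that of a fractional noise with $H\neq\frac12$, but its behaviour at short times is left free. We determine exactly which models give the same law to the observations. In dimension one, the drift, the change of coordinates and the entire spectral density of the noise, including its part above the Nyquist frequency, are identifiable if and only if the drift is not affine. In any dimension, identifiability is equivalent to two rank conditions on the drift. We deduce a strongly consistent nonparametric estimator. In particular, the roughness of the paths can be estimated from low-frequency data without assuming self-similarity, which is impossible for Ornstein-Uhlenbeck processes.
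\end{abstract}

\section{Introduction}

Let $Y$ be the stationary solution of the $\R^d$-valued equation below, and let $X$ be its image by a diffeomorphism $\varphi$:
\begin{equation}\label{eq:sde}
dY_t=b(Y_t)\,dt+dG_t,\qquad X_t=\varphi(Y_t).
\end{equation}
The drift $b$ is contractive, and $G$ is a Gaussian process with stationary increments and spectral density $f$. We ask what the law of $(X_{jh})_{j\in\Z}$, for one fixed $h>0$, says about the three unknown functions $b$, $\varphi$ and $f$. When $d=1$, one can take for $\varphi$ the inverse of a Lamperti transform, so that \eqref{eq:sde} includes equations with a state-dependent diffusion coefficient.

Inference for \eqref{eq:sde} has mostly been studied when $G=\sigma B^H$ is a fractional Brownian motion (fBm) and the path is observed continuously or at high frequency, see \cite{NT,HNZ,CM} and the survey \cite{ABP}. Other Gaussian noises are treated in \cite{SV} for a linear drift. At a fixed step, Panloup, Tindel and Varvenne \cite{PTV} estimate a drift parameter, and Haress and Hu \cite{HH} consider the three parameters of the fractional Ornstein-Uhlenbeck (OU) process. Haress and Richard \cite{HR} estimate jointly a drift parameter, $\sigma$ and $H$ for nonlinear equations, assuming that the law of several consecutive observations identifies them. They check this assumption for the OU process with two unknown parameters and small $h$, and for small perturbations of it with one unknown parameter.

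The estimation of $H$ in \cite{HR} raises a question. This number describes both the decay of the correlations and the roughness of the paths, two properties that need not be related outside self-similar models \cite{GS,BLP}. At a fixed step the paths are never seen at small scales. Do the data carry any information on these scales, or is the roughness only extrapolated from the assumption that the noise is an fBm?

For a linear drift it is extrapolated. The observations are Gaussian and see the spectrum only after it has been folded onto $[-\pi/h,\pi/h]$. We show that in dimension one \emph{the linear drift is the only exception}. For any other drift, the observations determine $b$, $\varphi$ and $f(\lambda)$ for almost every $\lambda\in\R$, up to an affine change of the hidden variable. In any dimension, we describe all the pairs of models that cannot be distinguished (Theorem~\ref{thm:class}) and derive necessary and sufficient conditions for identifiability (Theorem~\ref{thm:ident}). The step is arbitrary, and the drift is neither a gradient nor close to a linear map.

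Aliasing in linear systems was analysed in \cite{Phillips,HS}. Positive results for regular sampling usually prescribe the noise up to finitely many parameters. This is the case for scalar diffusions \cite{GHR}, and for the linear long-memory models of Tsai and Chan \cite{TC1,TC2}, to whom we owe the idea that memory can remove aliasing. The use of higher-order moments to detect aliasing goes back to Hinich and Wolinsky \cite{HW}. Recently, \cite{DRLW} recovered a nonlinear drift under correlated noise from short time increments, and \cite{RA} noted, in a non-stationary model, that an unknown noise covariance is not determined by the Euler likelihood on a fixed grid. We know of no earlier result that recovers a nonparametric noise spectrum above the Nyquist frequency from regular samples of an SDE.

The proof has two parts. First, the cumulants of distant observations are shown to determine the law that the observations \emph{would} have if a deterministic forcing were added to the equation, up to an unknown filter. This uses a nonlinear, multi-point form of the covariance expansion of \cite{CKM}, and is close in spirit to the use of nonlocality in the fractional Calder\'on problem \cite{GSU}. Second, rapidly oscillating forcings replace $b$ by its averages, a device known as dither in control theory \cite{ZS}. We use them to make the equation linear, and then switch the nonlinearity back on during a short time between two observations. It acts there as an additional measurement.

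\paragraph{Organisation of the paper.} Section~\ref{sec:main} contains the assumptions, the main results and an application to OU-type processes. The response to a forcing is recovered in Section~\ref{sec:response}. Theorem~\ref{thm:class} is proven in Section~\ref{sec:class}, and its consequences in Section~\ref{sec:conseq}. The expansion of the cumulants is established in Appendix~\ref{app}.

\section{A general identification result}\label{sec:main}

\subsection{Notation and assumptions}

\paragraph{Notations.} A function is called \emph{regular} if it is smooth and each of its derivatives of order at least one is bounded. We write $\law$ for equality in law, and $C$ for constants whose value may vary. The noise $(G_t)_{t\in\R}$ is a continuous centred Gaussian process with
\[
\EE[G_tG_s^\top]=\int_\R\frac{(e^{i\lambda t}-1)(e^{-i\lambda s}-1)}{\lambda^2}f(\lambda)\,d\lambda,\qquad \int_\R\frac{|f(\lambda)|}{1+\lambda^2}\,d\lambda<\infty .
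\]
The tempered distribution $r(t)=\int e^{i\lambda t}f(\lambda)d\lambda$ is the covariance of $\dot G$, in the sense that $\EE[\dot G_t\dot G_s^\top]=r(t-s)$.

\paragraph{Assumptions.} A \emph{model} is a triple $(b,f,\varphi)$ with the following properties.
\begin{itemize}
\item[\As0.] $\varphi$ is a diffeomorphism of $\R^d$, and $\varphi$ and $\varphi^{-1}$ are regular.
\item[\As1.] $b$ is regular, and $\langle b(x)-b(y),x-y\rangle\le-\beta\langle x-y,x-y\rangle$ for some $\beta>0$ and some scalar product on $\R^d$.
\item[\As2.] $f$ is continuous and invertible on a punctured neighbourhood of $0$, and $r$ is a smooth function for large $t$. There are $\alpha\in(0,\infty)\setminus\N$ and an invertible matrix $\Gamma$ such that, as $t\to+\infty$,
\begin{equation}\label{eq:symbol}
t^\alpha r(t)\to\Gamma,\qquad r^{(j)}(t)=O(t^{-\alpha-j})\quad\text{for all }j\ge0 .
\end{equation}
\end{itemize}
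None of the objects in these assumptions is known, and they may differ from one model to another. By the Arzel\`a-Ascoli theorem applied to $t^\alpha r(t\,\cdot)$, \eqref{eq:symbol} implies
\begin{equation}\label{eq:symbol2}
t^{\alpha+j}r^{(j)}(t)\to(-1)^j(\alpha)_j\,\Gamma,\qquad(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1).
\end{equation}
If $\sigma$ is invertible and $H\ne\frac12$, then $\sigma B^H$ satisfies \As2 with $\alpha=2-2H$ and $\Gamma=H(2H-1)\sigma\sigma^\top$. So do finite sums of independent noises of this form. One may also add any independent Gaussian noise with compactly supported $r$, so the roughness of $G$ is unrelated to $\alpha$.

We will need time-dependent drifts $a(t,y)$ that are measurable, Lipschitz and contractive in $y$ uniformly in $t$, with $a(\cdot,0)$ bounded. The equation $dY=a(t,Y)dt+dG$ has a unique solution $Y[a]$ on $\R$ with polynomial growth. It is the limit of the solutions started in the far past, and its moments are bounded uniformly in time. This follows, as in \cite{Hairer,HR}, by subtracting the stationary Gaussian process $O_t=\int_{-\infty}^te^{-(t-s)}dG_s$ and applying Gr\"onwall's lemma. In the same way,
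\begin{equation}\label{eq:stab}
|Y[a]_t-Y[a']_t|\le C\int_{-\infty}^te^{-\beta(t-s)}\,|a-a'|(s,Y[a']_s)\,ds .
\end{equation}
The process $Y=Y[b]$ is stationary, hence $\EE\, b(Y_0)=0$. The \emph{sampled law} of the model is the law of $(X_{jh})_{j\in\Z}$.

If $g(y)=Ty+c$ is invertible, the model $(Tb\circ g^{-1},TfT^\top,\varphi\circ g^{-1})$ describes the same process $X$ with hidden variable $g(Y)$. We call it \emph{equivalent} to $(b,f,\varphi)$. Finally, define the subspaces
\begin{equation}\label{eq:spaces}
\cN=\bigcap_{y}\ker\big(Db(y)-Db(0)\big),\qquad\cR=\sum_y\ran\big(Db(y)-Db(0)\big),\qquad\cV=\sum_{j\ge0}Db(0)^j\,\cR .
\end{equation}
Thus $\cN$ consists of the directions on which the nonlinear part of $b$ does not depend, and $\cV$ is the subspace that this nonlinear part can reach, in the sense of Kalman's controllability. Let $Z$ be the stationary Gaussian solution of the linearised equation, and $\rho$ its covariance:
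\[
dZ_t=Db(0)Z_t\,dt+dG_t,\qquad\rho(t)=\EE[Z_tZ_0^\top].
\]
Objects attached to a second model carry a tilde.

\subsection{Main results}

The step $h>0$ is fixed and arbitrary. The first theorem describes exactly what is lost by sampling.

\begin{theorem}\label{thm:class}
Two models have the same sampled law if and only if, after replacing the second by an equivalent model, the following three conditions hold:
\begin{itemize}
\item[(i)] $\tilde\varphi=\varphi$;
\item[(ii)] $\tilde b(y)=b(y)+A(y-\EE Y_0)$ for a matrix $A$ that vanishes on $\cV$;
\item[(iii)] $\tilde\rho(t)-\rho(t)$ vanishes for $t\in h\Z$, and its range is contained in $\cN$ for every $t\in\R$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:ident}
Let $(b,f,\varphi)$ be a model. Among all models,
\begin{itemize}
\item[(a)] its sampled law determines the law of $(X_t)_{t\in\R}$ if and only if $\cN=\{0\}$;
\item[(b)] its sampled law determines $(b,f,\varphi)$ up to equivalence if and only if
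\begin{equation}\label{eq:rank}
\cN=\{0\}\quad\text{and}\quad\cV=\R^d .
\end{equation}
\end{itemize}
When $d=1$, both criteria say that $b$ is not affine. In any dimension, \eqref{eq:rank} holds as soon as $Db(x)-Db(y)$ is invertible for one pair $(x,y)$.
\end{theorem}

We turn to estimation. Let $(b_\theta,f_\theta,\varphi_\theta)_{\theta\in\Theta}$ be pairwise non-equivalent models. The set $\Theta$ may be infinite-dimensional.
\begin{itemize}
\item[\As3.] $\Theta$ is a compact metric space. The scalar product and the constant $\beta$ in \As1 are common to all $\theta$, and $b_\theta,\varphi_\theta$ are uniformly Lipschitz. The maps $\theta\mapsto(b_\theta(y),\varphi_\theta(y))$, $y\in\R^d$, and $\theta\mapsto f_\theta/(1+\lambda^2)\in L^1(\R)$ are continuous.
\end{itemize}
Let $\mu_\theta^q$ be the law of $(X_0,\dots,X_{qh})$ under $\theta$, and $d_{BL}$ the bounded Lipschitz distance. Given observations $X_0,\dots,X_{2nh}$ with true parameter $\theta_0$, let $\hat\theta_n$ be a minimiser of
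\begin{equation}\label{eq:contrast}
L_n(\theta)=\sum_{q=0}^n2^{-q}\,d_{BL}\Big(\frac1n\sum_{j=0}^{n-1}\delta_{(X_{jh},\dots,X_{(j+q)h})},\,\mu_\theta^q\Big).
\end{equation}
This is the minimum distance procedure of \cite{PTV,HR}, with a growing number of lags.

\begin{theorem}\label{thm:consist}
If \As3 holds and $b_{\theta_0}$ satisfies \eqref{eq:rank}, then $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}

\begin{remark}
Assumption \As2, which is imposed on both models, cannot simply be dropped. Take $d=2$, $G$ a Brownian motion and $b(y)=-y-y/\sqrt{1+|y|^2}$, which satisfies \eqref{eq:rank}. If $\mathsf J$ is the rotation of angle $\pi/2$, then $e^{2\pi t\mathsf J/h}Y_t$ has the same samples as $Y$, and solves a Brownian equation with drift $b(y)+2\pi\mathsf Jy/h$. Note also that the theorems use the law of the whole sampled sequence. We do not claim that a fixed number of lags suffices, nor do we give a rate in Theorem~\ref{thm:consist}.
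\end{remark}

\subsection{Application to fractional Ornstein-Uhlenbeck-type processes}

Let $d=1$. Then $X$ solves $dX=a(X)dt+\sigma(X)\circ dG$ in the pathwise sense, with $\sigma=\varphi'\circ\varphi^{-1}$ and $a=\sigma\cdot(b\circ\varphi^{-1})$. By Theorem~\ref{thm:ident}, the functions $a$, $\sigma$ and $f$ are identifiable, up to the scaling $(\sigma,f)\to(c\sigma,f/c^2)$, exactly when $\sigma\,(a/\sigma)'$ is not constant.

To answer the question of the introduction, take $\varphi=\Id$ and consider
\begin{equation}\label{eq:family}
f(\lambda)=|\lambda|^{1-2H}(1+\lambda^2)^{H-H'}e^{\ell(\lambda)},\qquad\ell\text{ even},\quad|\ell^{(j)}(\lambda)|\le C_j(1+|\lambda|)^{-j}\ \ (j\ge0).
\end{equation}
For $\ell=0$ this is the fractional Riesz-Bessel motion of \cite{AAR}. The index $H$ governs the memory, while $H'$ is the roughness: $\EE G_t^2\asymp t^{2H'}$ as $t\downarrow0$. Fix $\beta>0$, the constants $C_j$, and compact sets $\mathcal H\subset(0,1)\setminus\{\frac12\}$ and $\mathcal H'\subset(0,1)$. Let $\Theta$ be the set of all $(b,H,H',\ell)$ such that $H\in\mathcal H$, $H'\in\mathcal H'$, $\ell$ is as in \eqref{eq:family}, $b'\le-\beta$, $|b(0)|\le C_0$ and $|b^{(j)}|\le C_j$ for $j\ge1$.

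\begin{prop}\label{prop:OU}
\begin{itemize}
\item[(i)] If the true drift is not affine, then $\hat\theta_n=(\hat b_n,\hat H_n,\hat H'_n,\hat\ell_n)$ converges almost surely to the true parameter, the functions converging locally uniformly.
\item[(ii)] Let $b(y)=-\xi y$ with $\xi>0$, and $G=\sigma B^H$ with $\sigma>0$ and $H\neq\frac12$. For every $H'\in(0,H)$, there is a model with the same $b$, $\varphi$ and sampled law such that $\EE|\tilde Y_t-\tilde Y_0|^2\asymp t^{2H'}$ as $t\downarrow0$.
\end{itemize}
\end{prop}

\section{Recovery of the response to a forcing}\label{sec:response}

A linear time change preserves the assumptions and the spaces \eqref{eq:spaces}, so from now on $h=1$. In this section we fix two models with the same sampled law and set $g=\varphi^{-1}\circ\tilde\varphi$. Then $g$ and $g^{-1}$ are regular and
\begin{equation}\label{eq:same}
(Y_j)_{j\in\Z}\law(g(\tilde Y_j))_{j\in\Z}.
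\end{equation}
We take $\beta$ small enough to suit both models. Our aim is to extend \eqref{eq:same} to the forced solutions $Y^u=Y[b+u(t)]$ and $\tilde Y^u=\tilde Y[\tilde b+u(t)]$.

\begin{prop}\label{prop:transfer}
Let $T=\EE\, Dg(\tilde Y_0)$. There is a continuous, exponentially decaying matrix function $\Lambda_1$ on $\R_+$ such that, with $\Lambda u=Tu+\Lambda_1*u$, for every bounded measurable $u:\R\to\R^d$,
\[
(Y_j^{\Lambda u})_{j\in\Z}\law(g(\tilde Y^u_j))_{j\in\Z}.
\]
\end{prop}

\subsection{Response kernels}

For $s\le t$, let $J_{s,t}$ solve $\partial_tJ_{s,t}=Db(Y_t)J_{s,t}$ with $J_{s,s}=\Id$. By \As1, $|J_{s,t}|\le Ce^{-\beta(t-s)}$. The $l$-th derivative of $u\mapsto Y^u_t$ at $0$ has a kernel $D^l_sY_t$, $s=(s_1,\dots,s_l)$, supported in $\{\max s\le t\}$. One has $D^1_sY_t=J_{s,t}$ and, for $l\ge2$,
\begin{equation}\label{eq:recursion}
D^l_sY_t=\sum_{\mathcal P}\int_{\max s}^tJ_{\tau,t}\,D^{|\mathcal P|}b(Y_\tau)\big[(D^{|B|}_{s_B}Y_\tau)_{B\in\mathcal P}\big]\,d\tau,
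\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,l\}$ into at least two blocks. By induction, we get the deterministic bound
\begin{equation}\label{eq:kernel}
|D^l_sY_t|\le C_l\,e^{-\beta(t-\min s)}.
\end{equation}
Indeed, a block containing $\min s$ contributes $Ce^{-\beta(\tau-\min s)}$ to \eqref{eq:recursion}, and any other block at most $Ce^{-\beta(\tau-\max s)}$. The same bounds hold around any forcing and for solutions started at any finite time, which justifies the differentiation on the infinite time interval.

Let $\cF$ be the space of regular functions of finitely many coordinates of $(y_j)_{j\in\Z}\in(\R^d)^\Z$. For $F\in\cF$, write $F(Y)=F((Y_j)_j)$ and
\[
S_lF[u_1,\dots,u_l]=\partial_{z_1}\cdots\partial_{z_l}\EE F(Y^{z_1u_1+\dots+z_lu_l})\big|_{z=0}.
\]
Define $\tilde S_lF$ in the same way from $\EE F(g(\tilde Y^u))$. By \eqref{eq:kernel} and the chain rule, these symmetric forms have kernels bounded by $Ce^{-\beta\max_i|s_i|}$. In particular they can be evaluated on polynomials. For $F=y_0$ and $l=1$ they equal $(K*u)(0)$ and $(\tilde K*u)(0)$, where
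\[
K(s)=\EE J_{-s,0},\qquad\tilde K(s)=\EE\big[Dg(\tilde Y_0)\tilde J_{-s,0}\big],\qquad s\ge0 .
\]
We set $K_0=\int_0^\infty K$ and $\tilde K_0=\int_0^\infty\tilde K$.

\begin{lemma}\label{lem:filter}
The matrix $K_0$ is invertible. There are $\varepsilon_0\in(0,\beta/4)$ and a continuous function $\Lambda_1$ on $\R_+$, with $|\Lambda_1(t)|\le Ce^{-2\varepsilon_0t}$, such that $\Lambda=T\delta_0+\Lambda_1$ satisfies $K*\Lambda=\tilde K$.
\end{lemma}

\begin{proof}
Denote the Laplace transform by $\mathsf L$. For $\operatorname{Re}z\ge0$ and $v\in\mathbb C^d\setminus\{0\}$, the process $\eta_t=\int_0^\infty e^{-zs}J_{t-s,t}v\,ds$ is stationary and bounded, has mean $\mathsf LK(z)v$, and solves $\eta'=(Db(Y)-z)\eta+v$. In the complexified scalar product of \As1,
\[
0=\tfrac12\tfrac{d}{dt}\EE|\eta_t|^2\le-\beta\,\EE|\eta_0|^2+\operatorname{Re}\langle\mathsf LK(z)v,v\rangle .
\]
Since $\eta\not\equiv0$, the matrix $\mathsf LK(z)$ is invertible. The case $z=0$ is the first claim.

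We have $K'(s)=\EE[J_{-s,0}Db(Y_{-s})]$ and a similar formula for $\tilde K'$. Thus $P=K+K'$ and $\tilde P=\tilde K+\tilde K'$ are continuous and $O(e^{-\beta s})$, and
\[
(1+z)\mathsf LK=\Id+\mathsf LP,\qquad(1+z)\mathsf L\tilde K=T+\mathsf L\tilde P .
\]
As $\mathsf LP(z)\to0$ when $|z|\to\infty$ in $\{\operatorname{Re}z\ge-\beta/2\}$, the function $(\Id+\mathsf LP)^{-1}$ is bounded and holomorphic on $\{\operatorname{Re}z>-2\varepsilon_0\}$ for some small $\varepsilon_0$. So $(\Id+\mathsf LP)^{-1}\mathsf L(\tilde P-PT)$ lies in the Hardy space $H^2$ of this half-plane. By the Paley-Wiener theorem it equals $\mathsf L\Lambda_1$, with $e^{2\varepsilon_0t}\Lambda_1\in L^2(\R_+)$. This gives $K*\Lambda=\tilde K$. The continuity and the pointwise bound follow from $\Lambda_1=\tilde P-PT-P*\Lambda_1$ and the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Cumulants of distant observations}

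For a list $\bj=(j_1,\dots,j_l)$ of nonnegative integers, of length $l\ge1$, define the tensor $m_\bj(F)$ and the \emph{weight} $w(\bj)$ by
\[
m_\bj(F)[v_1,\dots,v_l]=S_lF\Big[\frac{s^{j_1}}{j_1!}v_1,\dots,\frac{s^{j_l}}{j_l!}v_l\Big],\qquad w(\bj)=\alpha l+j_1+\dots+j_l .
\]
Fix $k\ge1$, functions $F_0,\dots,F_k\in\cF$ and integers $0=x_0<x_1<\dots<x_k$. A \emph{diagram} $\gamma$ is a connected multigraph on $\{0,\dots,k\}$ without loops, in which parallel edges are numbered and each half-edge is labelled by a nonnegative integer. An edge $e$ has endpoints $e_-<e_+$ and labels $j_e^-,j_e^+$. The list of labels at the vertex $i$ is $\bj_i$. The \emph{order} $\ord(\gamma)$ is $\alpha$ times the number of edges plus the sum of all the labels. Set
\begin{equation}\label{eq:amplitude}
\mathcal A_\gamma(m,r)=c_\gamma\Big\langle\bigotimes_{i=0}^km_{\bj_i}(F_i),\ \bigotimes_e(-1)^{j_e^-}r^{(j_e^-+j_e^+)}\big(N(x_{e_+}-x_{e_-})\big)\Big\rangle .
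\end{equation}
Here $1/c_\gamma$ is the product of the factorials of the edge multiplicities. The row index of the matrix on $e$ is contracted at $e_+$, and its column index at $e_-$. Note that $\mathcal A_\gamma=O(N^{-\ord(\gamma)})$.

Let $r^\circ$ be a smooth function on $\R$ that vanishes on $\R_-$ and equals $r$ for large $t$. The next lemma holds in any model and is proven in Appendix~\ref{app}.

\begin{lemma}\label{lem:cum}
\begin{itemize}
\item[(i)] For every $L>0$, as the integer $N$ tends to infinity,
\[
\cum\big(F_0(Y_{Nx_0+\cdot}),\dots,F_k(Y_{Nx_k+\cdot})\big)=\sum_{\ord(\gamma)<L}\mathcal A_\gamma(m,r)+O(N^{-L}).
\]
\item[(ii)] Let $\Lambda$ be a matrix-valued measure on $\R_+$ with an exponential moment, acting by convolution. Let $\bar S_lF$ be symmetric forms on polynomials such that $S_lF[p_1,\dots,p_l]=\bar S_lF[\Lambda p_1,\dots,\Lambda p_l]$. Then (i) remains true with $m$ replaced by the tensors $\bar m$ of $\bar S$, and $r$ replaced by
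\[
\bar r(t)=\iint\Lambda(ds)\,r^\circ(t-s+s')\,\Lambda(ds')^\top .
\]
Moreover $\bar r^{(j)}(t)=O(t^{-\alpha-j})$ for all $j$.
\end{itemize}
\end{lemma}

\subsection{Comparison of the responses}

The next lemma is the main step. The difficulty is that $r$ is unknown, and that diagrams of different shapes can have the same order.

\begin{lemma}\label{lem:responses}
For all $l\ge1$, $F\in\cF$ and polynomials $p_1,\dots,p_l$, we have $\tilde S_lF[p_1,\dots,p_l]=S_lF[\Lambda p_1,\dots,\Lambda p_l]$.
\end{lemma}

\begin{proof}
By \eqref{eq:same} and the first term of Lemma~\ref{lem:cum}(i),
\[
\Cov(Y_N,Y_0)=N^{-\alpha}\big(K_0\Gamma K_0^\top+o(1)\big)=N^{-\tilde\alpha}\big(\tilde K_0\tilde\Gamma\tilde K_0^\top+o(1)\big).
\]
As $K_0\Gamma K_0^\top$ is invertible, $\alpha\ge\tilde\alpha$. Exchanging the two models gives $\alpha=\tilde\alpha$, and then $\tilde K_0$ is invertible. The total mass $K_0^{-1}\tilde K_0$ of $\Lambda$ is therefore invertible, and $\Lambda$ is a bijection on polynomials. Define $\bar S_lF=\tilde S_lF[\Lambda^{-1}\cdot,\dots,\Lambda^{-1}\cdot]$, and let $\bar m,\bar r$ be given by Lemma~\ref{lem:cum}(ii) applied to the second model. Set
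\[
\Delta_\bj=m_\bj-\bar m_\bj,\qquad\delta=r-\bar r .
\]
We must show that all the $\Delta_\bj$ vanish on $\cF$. Since $K*\Lambda=\tilde K$, we already know that
\begin{equation}\label{eq:normal}
\Delta_{(j)}(v\cdot y_0)=0\qquad\text{for all }j\ge0,\ v\in\R^d.
\end{equation}
The cumulants agree in the two models, so
\begin{equation}\label{eq:diff}
\sum_{\ord(\gamma)<L}\big(\mathcal A_\gamma(m,r)-\mathcal A_\gamma(\bar m,\bar r)\big)=O(N^{-L}).
\end{equation}
Expand each difference as a telescopic sum, changing first the vertices and then the edges. This produces \emph{vertex terms}, which contain one factor $\Delta_{\bj_i}(F_i)$ and have $r$ on every edge, and \emph{edge terms}, which contain one factor $\delta^{(j)}$.

Suppose that some $\Delta_\bj$ is not zero. There are finitely many lists below any given weight. Let $w$ be the least weight of a list with $\Delta_\bj\ne0$, and let $k$ be the greatest length of such a list of weight $w$. Choose $0<\varepsilon<\min(\alpha,1)$ such that no weight lies in $(w,w+\varepsilon)$, and an integer $L>w+1$. Put $w_*=w$ if $k\ge2$, and $w_*=w+\varepsilon$ if $k=1$. In both cases, every list of length at least two with $\Delta_\bj\neq0$ has weight at least $w_*$.

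\paragraph{Step 1: $\delta^{(j)}(t)=O(t^{-w_*})$ for all $j$.} Assume that all the derivatives of $\delta$ are $O(t^{-a})$, which is true for $a=\alpha$. It suffices to prove the same bound with $a'=\min(w_*,a+\alpha)$ and to iterate. Apply \eqref{eq:diff} to $\Cov(Y_N,Y_0)$. For a diagram with at least two edges, the vertex terms are $O(N^{-w_*})$ and the edge terms are $O(N^{-a-\alpha})$. For a diagram with one edge, the vertex terms vanish by \eqref{eq:normal}. With $K_j=\int_0^\infty K(s)(-s)^j\,ds/j!$, the function
\[
E(t)=\sum_{\alpha+j+j'<L}(-1)^{j'}K_j\,\delta^{(j+j')}(t)\,K_{j'}^\top
\]
is thus $O(t^{-a'})$ along the integers. For $j\ge L$, both $E^{(j)}$ and $\delta^{(j)}$ are $O(t^{-L})$. For $j<L$ and $n=\lfloor t\rfloor$, Lagrange interpolation gives
\[
|E^{(j)}(t)|\le C\max_{0\le i<L}|E(n+i)|+C\sup_{[n,n+L]}|E^{(L)}|=O(t^{-a'}).
\]
Now $E^{(j)}-K_0\delta^{(j)}K_0^\top$ involves only derivatives of $\delta$ of order greater than $j$. As $K_0$ is invertible, a downward induction on $j$ yields $\delta^{(j)}=O(t^{-a'})$.

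\paragraph{Step 2: reduction to stars.} Apply \eqref{eq:diff} with $k+1$ vertices, an arbitrary $F_0=F$, and $F_i=v_i\cdot y_0$ for $1\le i\le k$. Every diagram has at least $k$ edges. By Step 1, the edge terms are $O(N^{-w_*-(k-1)\alpha})=O(N^{-w-\varepsilon})$.

Consider a nonzero vertex term with factor $\Delta_{\bj_i}$. Then $\ord(\gamma)\ge w(\bj_i)\ge w$, and the term is $o(N^{-w})$ unless both inequalities are equalities. In that case all the edges meet $i$, and the labels at the other vertices are zero. By connectedness $\bj_i$ has length at least $k$, and by the choice of $k$ it has length exactly $k$. Hence $\gamma$ is a star with centre $i$ and simple edges. Multiplying \eqref{eq:diff} by $N^w$ and using \eqref{eq:symbol2}, we obtain
\begin{equation}\label{eq:stars}
\sum_{i=0}^kQ_i(x)=0,\qquad Q_i(x)=R_i(x)\prod_{i'\ne i}|x_{i'}-x_i|^{-\alpha},
\end{equation}
where $Q_i$ collects the stars with centre $i$, and $R_i$ is a polynomial in the $(x_{i'}-x_i)^{-1}$. In particular,
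\begin{equation}\label{eq:Q0}
Q_0(x)=\sum_{\substack{\bj=(j_1,\dots,j_k)\\ w(\bj)=w}}\Delta_\bj(F)\big[\Gamma^\top K_0^\top v_1,\dots,\Gamma^\top K_0^\top v_k\big]\prod_{i=1}^k(\alpha)_{j_i}\,x_i^{-\alpha-j_i}.
\end{equation}
The $Q_i$ are continuous and homogeneous of degree $-w$, so \eqref{eq:stars} holds for all real $0<x_1<\dots<x_k$.

\paragraph{Step 3: separation of the stars.} If $k=1$, then $Q_1=0$ by \eqref{eq:normal}, so $Q_0=0$. If $k\ge2$, continue \eqref{eq:stars} analytically in $\mathbb C^k$, along a loop that winds once around the hyperplane $\{x_i=x_{i'}\}$ and around none of the others. This multiplies $Q_i$ and $Q_{i'}$ by $\exp(-2\pi\sqrt{-1}\,\alpha)\ne1$ and leaves the other terms unchanged. Hence $Q_i+Q_{i'}=0$ for all $i\neq i'$. There are at least three indices, so again $Q_0=0$.

The monomials in \eqref{eq:Q0} are linearly independent and $\Gamma^\top K_0^\top$ is invertible. Thus $\Delta_\bj(F)=0$ for every $F$ and every list of length $k$ and weight $w$, a contradiction.
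\end{proof}

\subsection{Proof of Proposition \ref{prop:transfer}}

Both sides of the identity in Lemma~\ref{lem:responses} are given by kernels with an exponential moment. Such kernels are determined by their moments, so the identity extends from polynomials to bounded measurable functions.

Let $I=\{0<|\lambda|<\lambda_0\}$ be a set on which $f$ and $\tilde f$ are continuous and invertible. Let $\mathcal U$ be the space of $\R^d$-valued functions whose Fourier transform lies in $C_c^\infty(I)$. It is stable under $\Lambda$. For $u\in\mathcal U$ we have $\int\hat u^*f^{-1}\hat u<\infty$, so $\int_0^\cdot u$ belongs to the Cameron-Martin space of $G$, and likewise to that of $\tilde G$. For bounded $F\in\cF$, the Cameron-Martin formula shows that
\[
z\mapsto\EE F(Y^{z\Lambda u})\qquad\text{and}\qquad z\mapsto\EE F(g(\tilde Y^{zu}))
\]
extend to entire functions. They have the same derivatives at $0$, so they agree at $z=1$.

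Suppose that $F$ depends only on times at most $t_1$, and set $\|u\|=\int_{-\infty}^{t_1}e^{\varepsilon_0s}|u(s)|ds$. By \eqref{eq:stab} and Lemma~\ref{lem:filter}, $\EE F(Y^{\Lambda u})$ and $\EE F(g(\tilde Y^u))$ are Lipschitz in $u$ for this norm. It remains to see that $\mathcal U$ is dense. A continuous linear form is given by a function $\psi$ with $|\psi(s)|\le Ce^{\varepsilon_0s}\mathbf 1_{s\le t_1}$, whose Fourier transform is real-analytic. If the form vanishes on $\mathcal U$, this transform vanishes on $I$, and so $\psi=0$. \qed

\section{Classification of the models: proof of Theorem \ref{thm:class}}\label{sec:class}

Until Section~\ref{subsec:end}, the two models have the same sampled law.

\subsection{Averaging of the drift}

For a finite measure $\mu$ with a first moment, write $b_\mu(y)=\int b(y+x)\mu(dx)$, and let $T\mu$ be the image of $\mu$ by $T$.

\begin{lemma}\label{lem:average}
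Let $(\mu_t)_{t\in\R}$ be centred probability measures on $\R^d$, piecewise constant in $t$, with finitely many jumps located at rational times. For every bounded measurable $u$,
\[
\big(Y[b_{T\mu_t}+\Lambda u]_j\big)_{j\in\Z}\law\big(g(\tilde Y[\tilde b_{\mu_t}+u]_j)\big)_{j\in\Z}.
\]
\end{lemma}

\begin{proof}
A centred probability measure is the image of the Lebesgue measure by some $p\in L^1((0,1);\R^d)$ of mean zero. Functions of mean zero in $C_c^\infty(0,1)$ approximate $p$ in $L^1$, and the corresponding averaged drifts converge uniformly. By \eqref{eq:stab}, we may thus assume that $\mu_t$ is the image of the Lebesgue measure by such a function $p_t$, extended with period one.

Set $U_n(t)=p_t(nt)$, where $n$ is a multiple of the denominators of the jump times. The function $U_n$ is Lipschitz and vanishes on $\Z$. It is bounded uniformly in $n$ and has a primitive of size $O(1/n)$. Approximating $\Lambda_1$ in $L^1$ by test functions, we get $\Lambda_1*U_n\to0$ uniformly. Apply Proposition~\ref{prop:transfer} to $u+U_n'$, noting that
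\begin{align*}
\tilde Y^{u+U_n'}&=U_n+\tilde Y\big[\tilde b(\cdot+U_n)+u\big],\\
Y^{\Lambda(u+U_n')}&=\Lambda U_n+Y\big[b(\cdot+TU_n+\Lambda_1*U_n)+\Lambda u\big].
\end{align*}
The first terms on the right tend to $0$ at integer times. After subtraction of $\tilde O$ or $O$, the second terms are, for almost every path, locally equi-Lipschitz with a common polynomial bound. For each $y$, their drifts converge weakly in $t$ to $\tilde b_{\mu_t}(y)+u$ and $b_{T\mu_t}(y)+\Lambda u$, and these drifts are uniformly Lipschitz in $y$. Any limit point therefore solves the averaged equation, and we conclude by uniqueness.
\end{proof}

Wide averages make the equation linear. Let $\mathfrak g_n$ be the centred Gaussian law with covariance $n^2\Id$. Since $D\tilde b$ is bounded, $\|D^2\tilde b_{\mathfrak g_n}\|_\infty=O(1/n)$. Along a subsequence, which we fix, $D\tilde b_{\mathfrak g_n}(0)$ converges to a contractive matrix $\tilde M$. Given a centred and finitely supported probability measure $\mu'$, put
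\begin{equation}\label{eq:background}
\nu_n=\Big(1-\frac1n\Big)\mathfrak g_n+\frac1n\mu',\qquad u_n=-\tilde b_{\nu_n}(0),\qquad\tilde a_n=\tilde b_{\nu_n}+u_n,\qquad a_n=b_{T\nu_n}+\Lambda u_n .
\end{equation}
These drifts do not depend on time. By Lemma~\ref{lem:average}, the stationary processes $Y^n=Y[a_n]$ and $\tilde Y^n=\tilde Y[\tilde a_n]$ satisfy \eqref{eq:same}. Moreover $\tilde a_n(y)\to\tilde My$ locally uniformly with its first derivative, and $|\tilde a_n(y)|\le C|y|$. By \eqref{eq:stab},
\begin{equation}\label{eq:gauss}
\sup_t\EE|\tilde Y^n_t-\tilde W_t|\to0,\qquad\text{where }\ d\tilde W=\tilde M\tilde W\,dt+d\tilde G .
\end{equation}
The process $\tilde W$ is stationary, centred and Gaussian, and does not depend on $\mu'$. A Gaussian characteristic function never vanishes. Taking Fourier transforms, we see that for a continuous $\psi$ of polynomial growth,
\begin{equation}\label{eq:deconv}
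\EE\,\psi(\tilde W_0+x)=0\ \text{ for all }x\in\R^d\quad\Longrightarrow\quad\psi=0 .
\end{equation}

\subsection{Identification of the change of coordinates}

Add to $u_n$ the pulse $\tau^{-1}x\mathbf 1_{[-\tau,0]}$ and let $\tau\to0$. At time $0$ the second solution tends to $\tilde Y_0^n+x$. Since $\Lambda_1$ is bounded and supported in $\R_+$, the first one tends to $Y^n_0+Tx$. Lemma~\ref{lem:average} gives $\EE g(\tilde Y^n_0+x)=\EE g(\tilde Y_0^n)+Tx$, and by \eqref{eq:gauss},
\[
\EE g(\tilde W_0+x)=\EE g(\tilde W_0)+Tx,\qquad x\in\R^d.
\]
Differentiating twice and using \eqref{eq:deconv}, we find that $g$ is affine.

Replacing the second model by an equivalent one, we may assume that $g=\Id$, which is (i). From now on, all the previous constructions refer to this new pair of models, for which $T=\Id$.

\subsection{Identification of the drift}

For $x,v\in\R^d$, consider the centred probability measures
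\[
\mu=\tfrac14\delta_{x+v}+\tfrac14\delta_{x-v}+\tfrac12\delta_{-x},\qquad\mu'=\tfrac12\delta_x+\tfrac12\delta_{-x},
\]
and use this $\mu'$ in \eqref{eq:background}. Then $b_{\mu-\mu'}=\frac14\psi_v(\cdot+x)$, where
\[
\psi_v(y)=b(y+v)+b(y-v)-2b(y)
\]
is bounded and regular. A linear form vanishes on the values of all the $\psi_v$ if and only if its composition with $b$ is affine. Hence these values span $\cR$.

\paragraph{The difference $\tilde b-b$ is affine.} Let $\tau>0$ be rational. Apply Lemma~\ref{lem:average} with $u=u_n$, with $\mu_t=\nu_n$ outside $[-\tau,0]$, and with $\mu_t=\mu$ on $[-\tau,0]$. Do the same with $\mu'$ in place of $\mu$. In each model the two solutions coincide at time $-\tau$. As $\tau\to0$, their values on $[-\tau,0]$ converge in $L^1$, uniformly in time, to $Y_0^n$ or $\tilde Y^n_0$. Subtracting their means at time $0$ and dividing by $\tau$, we get
\[
\EE\psi_v(Y^n_0+x)=\EE\tilde\psi_v(\tilde Y^n_0+x).
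\]
As $Y^n_0\law\tilde Y^n_0$, \eqref{eq:gauss} and \eqref{eq:deconv} show that $\psi_v=\tilde\psi_v$ for all $v$. So $\tilde b-b$ is affine. Since $\EE b(Y_0)=\EE\tilde b(Y_0)=0$, there is a matrix $A$ such that
\[
\tilde b(y)=b(y)+A(y-\EE Y_0).
\]

\paragraph{Both equations become linear.} We now have $a_n(y)=\tilde a_n(y)-Ay+c_n$ for some constant $c_n$. By stationarity, $a_n$ and $\tilde a_n$ both have mean zero under the common law of $Y^n_0$ and $\tilde Y^n_0$. Therefore $c_n=A\,\EE\tilde Y^n_0\to0$. As in \eqref{eq:gauss}, $Y^n$ converges to the stationary solution of
\[
dW=MW\,dt+dG,\qquad M=\tilde M-A=\lim_nDb_{\mathfrak g_n}(0),
\]
and $(W_j)_{j\in\Z}\law(\tilde W_j)_{j\in\Z}$. Since $M$ is a limit of averages of $Db$,
\begin{equation}\label{eq:M}
\ran(M-Db(0))\subset\cR,\qquad\cN\subset\ker(M-Db(0)),\qquad\cV=\sum_{j\ge0}M^j\cR .
\end{equation}

\paragraph{A measurement between two observations.} Let $I$ be a bounded interval with rational endpoints. For $0\le z\le1/n$, the measure $\mu_t=\nu_n+z\mathbf 1_I(t)(\mu-\mu')$ is a centred probability measure. It changes both $a_n$ and $\tilde a_n$ by the same term $\frac z4\mathbf 1_I(t)\psi_v(\cdot+x)$. Apply Lemma~\ref{lem:average} and take the right derivative of $\EE F$ at $z=0$, for $F\in\cF$. In the first model it equals
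\[
\frac14\int_I\sum_{j>t}\EE\big[\partial_{y_j}F(Y^n)\,J^n_{t,j}\,\psi_v(Y^n_t+x)\big]\,dt ,
\]
where $J^n$ is the Jacobian along $Y^n$. The matrices $J^n_{t,j}$ are bounded and converge in probability to $e^{M(j-t)}$. The same holds in the second model. Letting $n\to\infty$ and then shrinking $I$, we obtain, for every $t\notin\Z$,
\begin{equation}\label{eq:probe}
\sum_{j>t}\EE\big[\partial_{y_j}F(W)\,e^{M(j-t)}\psi_v(W_t+x)\big]=\sum_{j>t}\EE\big[\partial_{y_j}F(\tilde W)\,e^{\tilde M(j-t)}\psi_v(\tilde W_t+x)\big].
\end{equation}

Take $F=y_0$ and $t=-s<0$. Both $W_t$ and $\tilde W_t$ have the law of $\tilde W_0$, so \eqref{eq:deconv} gives $(e^{Ms}-e^{\tilde Ms})\psi_v=0$. Thus $M^j=\tilde M^j$ on $\cR$ for every $j$, and $AM^j=\tilde M^{j+1}-M^{j+1}=0$ on $\cR$. By \eqref{eq:M}, $A$ vanishes on $\cV$. This proves (ii).

\subsection{Identification of the noise}

Let $D(s)=\EE[\tilde W_s\tilde W_0^\top]-\EE[W_sW_0^\top]$, which vanishes on $\Z$. Fix a non-integer $t<0$ and an integer $q\neq0$. We use \eqref{eq:probe} with $F=\exp(i\eta\cdot y_0+i\zeta\cdot y_q)$, where $\eta,\zeta\in\R^d$. Since $\psi_v$ takes its values in $\cR$, we may replace $\tilde M$ by $M$ in the exponentials. With the scalar function
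\[
\chi_{\eta,\zeta}=\big(\eta^\top e^{-Mt}+\mathbf 1_{q>t}\,\zeta^\top e^{M(q-t)}\big)\psi_v,
\]
we get $\EE[F(W)\chi_{\eta,\zeta}(W_t+x)]=\EE[F(\tilde W)\chi_{\eta,\zeta}(\tilde W_t+x)]$ for all $x$. The Fourier transform in $x$ gives, in the sense of distributions,
\[
\hat\chi_{\eta,\zeta}(\omega)\,\Big(\EE\big[F(W)e^{i\omega\cdot W_t}\big]-\EE\big[F(\tilde W)e^{i\omega\cdot\tilde W_t}\big]\Big)=0 .
\]
The second factor is smooth in $\omega$, so it vanishes on the support of the first. It is a difference of two centred Gaussian characteristic functions, whose quadratic forms differ only in the terms that couple $\omega$ with $(\eta,\zeta)$. Hence
\begin{equation}\label{eq:support}
\omega\cdot\big(D(t)\eta+D(t-q)\zeta\big)=0\qquad\text{for all }\omega\in\operatorname{supp}\hat\chi_{\eta,\zeta}.
\end{equation}
Fix $\omega\in\operatorname{supp}\hat\psi_v$. The pairs $(\eta,\zeta)$ for which $\hat\chi_{\eta,\zeta}$ vanishes near $\omega$ form a linear subspace, which is proper because $e^{-Mt}$ is invertible. The linear form in \eqref{eq:support} vanishes outside this subspace, hence everywhere. Varying $t$ and $q$ and using continuity, we get $\omega^\top D(s)=0$ for all $s\in\R$.

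Let $z\in\ran D(s)$. We have shown that $\omega\cdot z$ vanishes on the support of $\hat\psi_v$. This distribution has finite order, so $\partial_z^p\psi_v=0$ for some $p$. As $\psi_v$ is bounded, $\partial_z\psi_v=0$. This holds for every $v$, so the bounded function $\partial_zb$ is affine, hence constant. In other words,
\begin{equation}\label{eq:D}
\ran D(s)\subset\cN\qquad\text{for all }s\in\R .
\end{equation}

\subsection{End of the proof}\label{subsec:end}

Let $\pi$ be the projection onto $\R^d/\cN$. By comparing covariances, one sees that (iii) is equivalent to
\begin{equation}\label{eq:joint}
\big((\pi Z_t)_{t\in\R},(Z_j)_{j\in\Z}\big)\law\big((\pi\tilde Z_t)_{t\in\R},(\tilde Z_j)_{j\in\Z}\big).
\end{equation}
By \eqref{eq:D}, the pair $(W,\tilde W)$ has this property. The next lemma transfers it from one drift to another.

\begin{lemma}\label{lem:functional}
Let $B$ and $A$ be matrices with $B\cV\subset\cV$ and $A\cV=\{0\}$. Let $\bar y\in\R^d$, and let $b_0:\R^d\to\cV$ be invariant under the translations of $\cN$. Set $a(y)=B(y-\bar y)+b_0(y)$ and $\tilde a(y)=a(y)+A(y-\bar y)$. Assume that $a$, $\tilde a$ and the linear drifts $B$ and $B+A$ satisfy \As1. Let $U=Y[B\,\cdot]$ and $\tilde U=\tilde Y[(B+A)\,\cdot]$. Then there is a measurable map $\Psi$ on paths such that
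\[
Y[a]=U+\Psi(\pi U),\qquad\tilde Y[\tilde a]=\tilde U+\Psi(\pi\tilde U).
\]
In particular, if $(U,\tilde U)$ satisfies \eqref{eq:joint}, so does $(Y[a],\tilde Y[\tilde a])$.
\end{lemma}

\begin{proof}
The path $V=Y[a]-U-\bar y$ solves $V'=BV+b_0(\bar y+U+V)$. This equation depends on $U$ only through $\pi U$. Its right-hand side equals $a(\bar y+U+V)-BU$, which is contractive in $V$, so it has a unique solution of polynomial growth. In the second model,
\[
\tilde V_t:=\tilde Y[\tilde a]_t-\tilde U_t-\bar y=\int_{-\infty}^te^{(B+A)(t-s)}b_0(\tilde Y[\tilde a]_s)\,ds\in\cV .
\]
Hence $A\tilde V=0$, and $\tilde V$ solves the same equation with $\tilde U$ in place of $U$.
\end{proof}

Apply the lemma with $B=M$, $\bar y=0$ and $b_0(y)=(Db(0)-M)y$, as \eqref{eq:M} allows. Then $(U,\tilde U)=(W,\tilde W)$ and $(Y[a],\tilde Y[\tilde a])=(Z,\tilde Z)$. This proves (iii).

Conversely, assume (i)--(iii). Take $B=Db(0)$, $\bar y=\EE Y_0$ and $b_0(y)=b(y)-B(y-\bar y)$. The function $b_0$ is invariant under $\cN$. Its increments lie in $\cR$ and $\EE b_0(Y_0)=0$, so its values lie in $\cR\subset\cV$. The lemma gives
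\begin{equation}\label{eq:Psi}
Y=Z+\Psi(\pi Z),\qquad\tilde Y=\tilde Z+\Psi(\pi\tilde Z),
\end{equation}
and by \eqref{eq:joint} the sampled laws coincide. \qed

\section{Identifiability and strong consistency}\label{sec:conseq}

\subsection{Proof of Theorem \ref{thm:ident}}

Consider a second model with the same sampled law, normalised as in Theorem~\ref{thm:class}, and write $B=Db(0)$. If $\cN=\{0\}$, then $Z\law\tilde Z$, and \eqref{eq:Psi} gives $X\law\tilde X$ in continuous time. If in addition $\cV=\R^d$, then $A=0$ and $\tilde b=b$. Since $G_t=Z_t-Z_0-\int_0^tBZ_sds$, we also get $\tilde f=f$. It remains to prove that the conditions are necessary.

\paragraph{The case $\cN\ne\{0\}$.} Take $v\in\cN\setminus\{0\}$. Let $\chi\ge0$ be even, smooth and nonzero, with compact support in a small punctured neighbourhood of $0$. Set
\[
\tilde f(\lambda)=f(\lambda)+\varepsilon\Big(\frac{\chi(\lambda-2\pi)+\chi(\lambda+2\pi)}2-\chi(\lambda)\Big)(i\lambda-B)vv^\top(i\lambda-B)^* .
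\]
For small $\varepsilon>0$ we have $\tilde f\ge f/2$. Since $\tilde f-f\in C_c^\infty$, the noise $\tilde G$ has a continuous version and satisfies \As2. For the model $(b,\tilde f,\varphi)$,
\[
\tilde\rho(t)-\rho(t)=\varepsilon\,(\cos2\pi t-1)\Big(\int e^{i\lambda t}\chi(\lambda)\,d\lambda\Big)vv^\top ,
\]
so the sampled laws agree by Theorem~\ref{thm:class}. Given $b$ and $\varphi$, the law of $(X_t)_{t\in\R}$ determines $f$ through \eqref{eq:sde}. The laws in continuous time therefore differ.

\paragraph{The case $\cV\neq\R^d$.} Take a small matrix $A\ne0$ that vanishes on $\cV$, and define $\tilde b$ by (ii). It satisfies \As1. Set $\tilde\varphi=\varphi$ and $\tilde G_t=G_t-\int_0^tAZ_sds$. Then $\tilde Z=Z$, so (iii) holds. The two models are not equivalent, since $\tilde\varphi=\varphi$ and $\tilde b\ne b$.

Let us check \As2. The derivative of $\tilde G$ is $\dot G-\kappa*\dot G$, where $\kappa(t)=Ae^{Bt}\mathbf 1_{t>0}$ has $L^1$ norm less than one. Thus $\tilde f$ is continuous and invertible wherever $f$ is. Split $r$ into a compactly supported distribution and a smooth function on $\R$ whose $j$-th derivative is $O((1+|t|)^{-\alpha-j})$. The contribution of the first part to $\tilde r$ is smooth for large $t$ and decays exponentially with all its derivatives. The contribution of the second satisfies \eqref{eq:symbol}, with the invertible limit $(\Id-\int\kappa)\Gamma(\Id-\int\kappa)^\top$.

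The last two assertions of the theorem follow directly from \eqref{eq:spaces}. \qed

\subsection{Proof of Theorem \ref{thm:consist}}

Build all the noises from one white noise, by the spectral representation with kernel $f_\theta^{1/2}$. For nonnegative matrices, $\|P^{1/2}-Q^{1/2}\|_{HS}^2\le\operatorname{tr}|P-Q|$ by \cite{PS}. Hence \As3 implies that $\theta\mapsto O_t^\theta$ is continuous in $L^2$, uniformly in $t$. Gr\"onwall's lemma applied to $Y^\theta-O^\theta$, together with stationarity, gives
\[
\EE|Y^\theta_t-Y_t^{\theta'}|\le C\,\EE|O_0^\theta-O_0^{\theta'}|+C\,\EE\big|(b_\theta-b_{\theta'})(Y^{\theta'}_0)\big| ,
\]
which tends to $0$ as $\theta\to\theta'$. So each map $\theta\mapsto\mu^q_\theta$ is continuous, and \eqref{eq:contrast} has a minimiser.

The increments of $G$ are Gaussian with a spectral density, hence mixing, and $(X_j)_{j\in\Z}$ is ergodic. As $d_{BL}$ is bounded, $L_n(\theta_0)\to0$ almost surely. For $n\ge q$, the triangle inequality yields
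\[
d_{BL}\big(\mu^q_{\hat\theta_n},\mu^q_{\theta_0}\big)\le2^q\big(L_n(\hat\theta_n)+L_n(\theta_0)\big)\le2^{q+1}L_n(\theta_0).
\]
Every limit point of $(\hat\theta_n)$ thus has the sampled law of $\theta_0$, and equals $\theta_0$ by Theorem~\ref{thm:ident}. \qed

\subsection{Ornstein-Uhlenbeck-type processes: proof of Proposition \ref{prop:OU}}

\paragraph{Proof of (i).} Split the density \eqref{eq:family} with a smooth cut-off equal to one near $0$. The outer part is smooth and its $j$-th derivative is $O(|\lambda|^{1-2H'-j})$. Its Fourier transform is therefore smooth away from $0$ and decays rapidly with all its derivatives. The inner part is $|\lambda|^{1-2H}$ times a test function that is nonzero at $0$. Its Fourier transform is the covariance of a fractional noise convolved with a Schwartz function of nonzero integral. So \As2 holds with $\alpha=2-2H$.

The set $\Theta$ is compact for locally uniform convergence by the Arzel\`a-Ascoli theorem, and \As3 follows by dominated convergence. The behaviour of $f$ at $0$ and at infinity determines $H$ and $H'$, and then $\ell$. As $\varphi=\Id$, distinct parameters give non-equivalent models, and Theorem~\ref{thm:consist} applies.

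\paragraph{Proof of (ii).} Let $\chi\ge0$ be even, smooth and compactly supported in $\R\setminus\{0\}$, with $\sum_{j\in\Z}\chi(\lambda+2\pi j)=\frac1{2\pi}$. Let $c_0$ be a smooth covariance function supported in $(-1,1)$ with $c_0(0)=1$, and let $\tilde\chi\ge0$ be the spectral density of the covariance $c_0(t)e^{-|t|^{2H'}}$. The covariances associated with $\chi$ and $\tilde\chi$ both equal $\mathbf 1_{t=0}$ on $\Z$. Set
\[
\tilde f=f+\varepsilon(\xi^2+\lambda^2)(\tilde\chi-\chi).
\]
For small $\varepsilon>0$ this function is positive and continuous on $\R\setminus\{0\}$, and $\tilde r-r$ coincides with a Schwartz function on $(1,\infty)$. The covariance $\tilde\rho(t)=\rho(t)+\varepsilon\int e^{i\lambda t}(\tilde\chi-\chi)\,d\lambda$ equals $\rho$ on $\Z$, and $\tilde\rho(0)-\tilde\rho(t)\sim\varepsilon t^{2H'}$ as $t\downarrow0$. By Kolmogorov's criterion $\tilde G$ has a continuous version, so $(b,\tilde f,\Id)$ is a model with the required properties. \qed

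\appendix

\section{Proof of Lemma \ref{lem:cum}}\label{app}

Write $n_i=Nx_i$, and $n_e=n_{e_+}-n_{e_-}$ for an edge $e$.

\paragraph{Localisation.} Let $I_i=[n_i-\sqrt N,n_i+\sqrt N]$. Let $Y^{(i)}$ solve \eqref{eq:sde} on $I_i$, started from $0$ at the left endpoint. For large $N$, $\Phi_i=F_i(Y^{(i)}_{n_i+\cdot})$ is a function of the increments of $G$ on $I_i$. By contraction, it differs from $F_i(Y_{n_i+\cdot})$ by $O(e^{-\beta\sqrt N})$ in every $L^p$. We may thus compute the cumulant of the $\Phi_i$.

As in \eqref{eq:kernel}, the kernels $D^l_s\Phi_i$ are bounded by $Ce^{-\beta\max_a|s_a-n_i|}$, whatever the driving path. If $\min s\ge n_i-\sqrt N/2$, the kernels of $\Phi_i$ and of $F_i(Y_{n_i+\cdot})$ are the same functional of the solution after time $n_i-\sqrt N/2$. By \eqref{eq:recursion}, this functional is Lipschitz for the uniform norm, with a constant polynomial in $N$. After that time the two solutions differ by at most $Ce^{-\beta\sqrt N/2}|Y_{n_i-\sqrt N}|$. On the remaining set of $s$, both kernels have an integral that is $O(e^{-c\sqrt N})$ for some $c>0$. Hence, for some $c>0$, the function $\EE D^l_{n_i+\cdot}\Phi_i$ differs from the kernel of $S_lF_i$ by $O(e^{-c\sqrt N})$ in $L^1(\R^l)$.

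\paragraph{Gaussian interpolation.} Let $G^{(0)},\dots,G^{(k)}$ be independent copies of $G$. For $\tau\in[0,1]$, let $\EE_\tau$ denote the expectation when $\Phi_i$ is driven by $\sqrt\tau\,G+\sqrt{1-\tau}\,G^{(i)}$. The law of the noise on each window does not depend on $\tau$, and the covariance between two windows is $\tau r$. The Gaussian interpolation formula gives
\begin{equation}\label{eq:interp}
\frac{d^l}{d\tau^l}\,\EE_\tau\prod_i\Phi_i=\EE_\tau\Big[\mathcal D^l\prod_i\Phi_i\Big],\qquad\mathcal D=\sum_{i<i'}\int_{I_{i'}}\int_{I_i}\big\langle r(t-s),D^{(i')}_t\otimes D_s^{(i)}\big\rangle\,ds\,dt,
\end{equation}
where $D^{(i)}$ differentiates with respect to the noise on $I_i$.

To justify \eqref{eq:interp}, first mollify $G$. Its derivative is then a Gaussian element of $L^2(\bigcup_iI_i)$, on which the $\Phi_i$ are smooth with bounded derivatives, and \eqref{eq:interp} follows from Gaussian integration by parts. The mollification is removed in the integrated form of \eqref{eq:interp}. Indeed, the $\Phi_i$ are Lipschitz in the driving path for the uniform norm, their kernels are continuous and bounded, and $r$ is smooth at the distances involved.

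On these distances $r=O(N^{-\alpha})$. The kernels are bounded in $L^1$ and the $\Phi_i$ are bounded in every $L^p$, uniformly in $N$. So \eqref{eq:interp} is $O(N^{-\alpha l})$, uniformly in $\tau$. Apply Taylor's formula at $\tau=0$, where the windows are independent. For every $l$, the moment $\EE\prod_i\Phi_i$ equals, up to $O(N^{-\alpha l})$, the sum of
\begin{equation}\label{eq:graph}
c_\gamma\Big\langle\bigotimes_iS_{\deg(i)}F_i,\ \bigotimes_er^\circ(n_e+t_e-s_e)\Big\rangle
\end{equation}
over all the multigraphs $\gamma$ without loops that have fewer than $l$ edges. Here $S_0F=\EE F(Y)$, and the variables $t_e$ and $s_e$ are integrated against the kernels at $e_+$ and $e_-$. The same formula holds for every subset of the vertices. The expression \eqref{eq:graph} factorises over connected components, and each edge contributes a factor $O(N^{-\alpha})$. By the moment-cumulant formula, the cumulant is the sum over the connected multigraphs, with the same error.

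\paragraph{Proof of (i).} Let $P_e$ be the Taylor polynomial of $r^\circ(n_e+\cdot)$ of degree less than $p$. For every $s\in\R$,
\begin{equation}\label{eq:taylor}
|r^\circ(n_e+s)-P_e(s)|\le CN^{-\alpha-p}(1+|s|)^{\alpha+p}.
\end{equation}
For $|s|\le n_e/2$ this is Taylor's formula with \eqref{eq:symbol}. Otherwise, each of the two terms on the left satisfies the bound. The kernels decay exponentially, so $r^\circ(n_e+t_e-s_e)$ may be replaced by $P_e(t_e-s_e)$ in \eqref{eq:graph}, with an error $O(N^{-p})$. Expanding the powers of $t_e-s_e$ produces the terms \eqref{eq:amplitude}. We take $l$ and $p$ large and discard the diagrams of order at least $L$.

\paragraph{Proof of (ii).} The bounds on $\bar r^{(j)}$ follow from \eqref{eq:symbol} and the exponential moment of $\Lambda$. By assumption, contracting the forms $S$ with the polynomials $P_e(t-s)$ is the same as contracting the forms $\bar S$ with $P^\Lambda_e(t-s)$, where
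\[
P_e^\Lambda(t)=\iint\Lambda(ds)\,P_e(t-s+s')\,\Lambda(ds')^\top .
\]
By \eqref{eq:taylor}, $P_e^\Lambda=\bar r(n_e+\cdot)+O(N^{-\alpha-p})$ on $[0,1]$. The Taylor polynomial of $\bar r(n_e+\cdot)$ of degree less than $p$ has the same property. The coefficients of these two polynomials therefore differ by $O(N^{-\alpha-p})$, and one may be replaced by the other. We conclude as in (i). \qed

\end{document}
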